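# Disjunctive F-partition inequalities: Exact facet conditions for anchored and complete configurations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network survivability; Disjunctive constraints; Facet; Factor-critical graph; NP-completeness

**Abstract.** We study the polytope of two-edge-connected spanning subgraphs with conflicting pairs of edges, when the edges without conflicts form a 3-edge-connected graph. For its disjunctive F-partition inequalities, Almudahka et al. (2023) gave necessary facet conditions and, separately, sufficient ones. We embed these inequalities in a larger class with coefficients $0,\pm1$. For members with at least two positive coefficients, we give necessary and sufficient facet conditions under four hypotheses, all implied by the earlier sufficient conditions. The hypotheses concern the connectivity of the parts, the position of the cliques, the conflicts between cliques, and the conflicts on edges between parts. The resulting criterion can be tested in polynomial time, whereas facet recognition is NP-complete if any one hypothesis is omitted. A second exact criterion covers arbitrarily placed cliques when the parts are well connected and pairwise adjacent and the cliques have no outside conflicts.

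## 1. Introduction

Let $G=(V,E)$ be a graph in which some pairs of edges are *in conflict*. The *Disjunctive Two-Edge-Connected subgraph Problem* (DTECP) asks for a cheapest two-edge-connected spanning subgraph containing no such pair. It models survivable networks in which certain links may not be installed together.

Almudahka, Diarrassouba, Mahjoub and Taktak (2023) introduced the problem and its *disjunctive F-partition inequalities*. Such an inequality is given by a partition $V_0,\dots,V_p$ of $V$ and by disjoint cliques of conflicting edges in the cut of $V_0$, the edges of $F$ counting as one-element cliques. Their Theorem 8 lists necessary facet conditions. Their Theorem 9 gives sufficient conditions, which require an odd cycle through $V_1,\dots,V_p$, exactly one maximal clique at each of these parts, and strong restrictions on the other conflicts.

### 1.1. Contributions

Throughout, the edges without conflicts form a 3-edge-connected graph, and the facet results concern inequalities with at least two positive coefficients.

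- We extend the class by letting two cliques share edges inside a part (Theorem 3). This produces facets with coefficients of both signs, which the inequalities of Almudahka et al. do not imply.
- We characterize the facets of the extended class under hypotheses (H1)–(H4) of Section 3.2 (Theorem 5). The graph formed by the parts is arbitrary, additional cliques may be spread over several parts, and no clique need be maximal. Theorem 9 of Almudahka et al. is a special case (Corollary 6).
- We characterize the facets of the original class for any placement of the cliques, provided that (H1) holds, the cliques have no outside conflicts, and any two parts are joined by a conflict-free edge outside the cliques (Theorem 7).
- Both criteria can be tested in polynomial time (Proposition 8). If any one of (H1)–(H4) is omitted, recognition is NP-complete, already for the original class (Theorem 9).

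### 1.2. Related works

Without conflicts, F-partition inequalities go back to Mahjoub (1994), who obtained facets from odd-wheel configurations. Grötschel, Monma and Stoer (1992) studied the closely related lifted 2-cover inequalities. Barahona and Mahjoub (1995) showed that odd-wheel inequalities complete the description of the polytope for Halin graphs. Mahjoub and Pesneau (2008) gave a Steiner generalization with necessary facet conditions. We know of no facet result for the disjunctive inequalities beyond those of Almudahka et al. (2023).

Our tools come from matching theory. The inequalities are $\{0,\frac12\}$-cuts in the sense of Caprara and Fischetti (1996). Their validity rests on the parity argument behind the blossom inequalities for matchings and edge covers (see Schrijver, 2003). Pulleyblank and Edmonds (1974) proved that the blossom facets of the matching polytope correspond to 2-connected factor-critical subgraphs. Their theorem is the model for Theorem 5, where cut nodes are forbidden only among the nodes representing certain cliques.

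### 1.3. Organization of the paper

Section 2 recalls the polytope and two facts on matchings. Section 3 introduces the inequalities and proves the two characterizations. Section 4 treats facet recognition, and Section 5 concludes.

### 1.4. Notations

Graphs are loopless and may have parallel edges. A one-node graph is considered 3-edge-connected. We write $\delta(U)$ for the cut of $U$, $[U,U']$ for the set of edges between $U$ and $U'$, $G(U)$ for the subgraph induced by $U$, and $x(F)=\sum_{e\in F}x_e$. For a partition, $\delta(V_0,\dots,V_p)$ is the set of edges between different parts. The other edges are *inner*.

Let $C$ be the set of conflicting pairs and $D$ the set of edges occurring in them. An edge outside $D$ is *free*. A *clique* is a nonempty set of pairwise conflicting edges, so a single edge is a clique.

A node $u$ of a graph $A$ is *exposable* if $A-u$ has a perfect matching. The graph is *factor-critical* if all its nodes are exposable.

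## 2. Formulation and preliminaries

### 2.1. The polytope DTECP(G)

A *solution* is a set $S\subseteq E$ whose incidence vector satisfies

$$x(\delta(U))\ge 2\quad(\emptyset\ne U\subsetneq V),\qquad x_e+x_f\le1\quad((e,f)\in C).$$

The convex hull of these vectors is DTECP($G$). As in Almudahka et al. (2023), we assume that $G\setminus D$ is 3-edge-connected. The polytope is then full dimensional, by their Theorem 2.

A solution is *tight* for a valid inequality $ax\ge\alpha$, $a\neq0$, if it attains equality. The inequality defines a facet if and only if tight solutions exist and, in every equation $bx=\beta$ that they all satisfy, $b$ is a multiple of $a$.

### 2.2. Matchings

We use the following case of the Gallai–Edmonds theorem (Lovász and Plummer, 1986, Chapter 3).

**Theorem 1.** *Let $X\neq\emptyset$ be the set of exposable nodes of a graph $A$, and let $M$ be a perfect matching of $A-u$. Every component of $A(X)$ is factor-critical. No edge of $M$ leaves the component containing $u$, and exactly one leaves each other component. Every node outside $X$ with a neighbor in $X$ is matched by $M$ to a node of $X$.*

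The next lemma is the core of the Pulleyblank–Edmonds theorem. We include the standard exchange proof.

**Lemma 2.** *Let $A$ be factor-critical, with edge weights $w$ such that all matchings missing exactly one node have the same weight. If $A-v$ is connected, then all edges at $v$ have the same weight.*

**Proof.** Let $e=vu$, and let $f$ be the edge at $v$ in a perfect matching $M$ of $A-u$. As $M-f+e$ misses exactly one node, $w_f=w_e$. Since $A-v$ is connected, it now suffices to prove the following. If $yz$ is an edge of $A-v$ and $M$ is a perfect matching of $A-y$, then $A-z$ has a perfect matching $M'$ whose edge at $v$ weighs the same as that of $M$.

The symmetric difference of $M$ and a perfect matching of $A-z$ contains an even alternating path $P$ from $y$ to $z$. Put $M'=M\triangle P$. If $v$ is not on $P$, we are done. Otherwise, the edges of $M$ and $M'$ at $v$ are consecutive on the odd cycle $P+yz$. Use $M\setminus P$ to match the nodes off the cycle, and cycle edges to match the cycle nodes not incident with these two edges. Adding either of the two edges gives a matching that misses one node, so their weights are equal. □

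## 3. Valid inequalities and facets

### 3.1. Signed F-partition inequalities

Let $f,g_2,g_3$ be three edges at a node $v$. Let $g\notin\delta(v)$ be in conflict with $g_2$ and $g_3$. A solution containing $g$ uses neither $g_2$ nor $g_3$, so

$$x(\delta(v)\setminus\{f,g_2,g_3\})-x_g\ge0\tag{1}$$

is valid. This inequality and the disjunctive F-partition inequalities belong to one class.

A *configuration* consists of a partition $V_0,\dots,V_p$ of $V$, $p\ge1$, and distinct cliques $K_1,\dots,K_q$, $q=2k+1$, subject to the following rule. Each edge of $Z=K_1\cup\dots\cup K_q$ either lies in $\delta(V_0)$ and in exactly one $K_t$, or is inner and lies in exactly two. Let $L$ be the set of inner edges of $Z$. Since the cliques are distinct, $L\subseteq D$. Put

$$N=\delta(V_0,\dots,V_p)\setminus Z,\qquad N_0=N\cap\delta(V_0),\qquad N_1=N\setminus N_0 .$$

**Theorem 3.** *For every configuration, the inequality*

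$$x(N)-x(L)\ge p-k\tag{2}$$

*is valid for DTECP($G$). A solution is tight if and only if*

$$\sum_{i=1}^p\big(x(\delta(V_i))-2\big)+\sum_{t=1}^q\big(1-x(K_t)\big)+x(N_0)=1.\tag{3}$$

**Proof.** We have $\sum_{i\ge1} x(\delta(V_i))=2x(N_1)+x(N_0)+x(Z\setminus L)$ and $\sum_t x(K_t)=x(Z\setminus L)+2x(L)$. Hence the left side of (3) equals $2(x(N)-x(L)-p+k)+1$. For a solution this number is odd and nonnegative. □

We call (2) a *signed F-partition inequality*. The disjunctive F-partition inequalities are exactly the case $L=\emptyset$. Inequality (1) comes from $V_1=\{v\}$ and the cliques $\{f\},\{g,g_2\},\{g,g_3\}$.

From now on we assume $|N|\ge2$ and write (2) as $ax\ge\alpha$. Neither $x_e$ nor $x(K_t)$ is then a multiple of $ax$. Therefore, if (2) defines a facet:

- **(F1)** every edge belongs to some tight solution;
- **(F2)** every $K_t$ is disjoint from some tight solution.

### 3.2. Anchored configurations

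Consider the following hypotheses.

- **(H1)** $G(V_i)\setminus D$ is 3-edge-connected for $i=0,\dots,p$.
- **(H2)** $q\ge p$ and, after renumbering the cliques, $K_i\subseteq[V_0,V_i]$ for $i=1,\dots,p$. These $p$ cliques are the *anchors*.
- **(H3)** Two edges of $Z$ are in conflict only if some $K_t$ contains both.
- **(H4)** Every nonempty $[V_i,V_j]$, $1\le i<j\le p$, contains a *clean* edge, that is, one in conflict with no edge outside $[V_i,V_j]$.

They are assumed until the end of Section 3.5. All other conflicts are unrestricted.

The *auxiliary graph* $A$ has *part nodes* $1,\dots,p$ and *clique nodes* $p+1,\dots,q$. Its edge set is $N_1\cup K_{p+1}\cup\dots\cup K_q$, with the following incidences:

- an edge of $[V_i,V_j]$, $i,j\ge1$, joins $i$ and $j$;
- an edge of $K_t\cap[V_0,V_i]$, $t>p$, joins $t$ and $i$;
- an edge of $L$ joins the two cliques containing it.

An edge of $N_0\cap\delta(V_i)$ is regarded as a *half-edge* whose only end is $i$.

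A *pattern* is a set $T=M\cup Y$, where $M$ is a perfect matching of $A-u$ for some node $u$, and one of the following holds:

- $u$ is a clique node and $Y=\emptyset$;
- $Y$ consists of a half-edge at $u$;
- $Y$ consists of an edge of $A$ from $u$ to a part node $c$, called the *center* of $T$.

No two edges of a pattern join the same two nodes.

An edge of $G$ is *basic* if it is free, clean, or in $Z$. An edge *blocks* an anchor if it is in conflict with all edges of that anchor. A nonbasic edge $e$ is *admissible* if there is a pattern $T$ such that:

- (α) $e\in T$ if $e\in N$;
- (β) the edges of $T-e$ are basic and not in conflict with $e$;
- (γ) $e$ blocks no anchor, except possibly $K_c$ when $T$ has a center $c$.

The *trace* of a solution $S$ is $T=S\cap(E(A)\cup N_0)$. Let $d_T$ denote degrees in $T$, half-edges included. Then $d_T(i)=|S\cap\delta(V_i)\setminus K_i|\ge1$ at part nodes, and $d_T(t)=|S\cap K_t|\le1$ at clique nodes. Equation (3) becomes

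$$\sum_{u=1}^q|d_T(u)-1|+|T\cap N_0|=1.\tag{4}$$

**Lemma 4.**

*(i) The trace of a tight solution is a pattern. The solution meets every anchor, except possibly that of the center.*

*(ii) Let $T$ be a pattern. Let $R$ consist of one edge from each anchor, except possibly that of the center. Let $E'$ be a set of inner edges outside $L$ that omits at most one free inner edge. If $T\cup R\cup E'$ contains no conflicting pair, then it is a tight solution.*

*(iii) An exposable part node is an end of at least two free edges of $N$.*

**Proof.** (i) By (4), there are three cases. Either one clique node has degree 0, or there is one half-edge, or one part node has degree 2. All other degrees are 1. These are the three kinds of pattern. If $d_T(i)=1$, the second edge required in $\delta(V_i)$ comes from $K_i$.

(ii) By (H1), $E'$ makes each part two-edge-connected, so we may contract the parts. A component of $T$ containing a part node is either a node with a half-edge or a path with at most three nodes. Together with the edges of $R$ at those of its ends that are part nodes, it forms a cycle through $V_0$. These cycles cover all parts, so we have a solution. It satisfies (4).

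(iii) The cut $\delta(V_i)$ contains at least three free edges. A free edge of $Z$ forms a clique $K_t$ by itself. If such an edge lies in $\delta(V_i)$ and $t>p$, then $t$ is isolated in $A-i$, and $i$ is not exposable. So at most one of the three edges lies in $Z$. □

By (H4), every edge of $A$ has a basic edge with the same ends. By (H3), a pattern of basic edges, any $R$ as in (ii), and the free inner edges together contain no conflicting pair. We call the resulting tight solutions *basic*.

**Theorem 5.** *Assume (H1)–(H4) and $|N|\ge2$. Let $X$ be the set of exposable nodes of $A$. Inequality (2) defines a facet of DTECP($G$) if and only if the following hold.*

1. *Every clique node belongs to $X$.*
2. *$A(X)$ has a component, with node set $W$, such that $|W|\ge3$ and every edge of $N\cup L$ has an end in $W$.*
3. *$A(W)-t$ is connected for every clique node $t\in W$.*
4. *Every nonbasic edge is admissible.*

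Conditions 1 and 2 hold, in particular, when $A$ is factor-critical and $q\ge3$.

### 3.3. Proof of necessity

We first derive inequalities from subsets of nodes. Call a set $U$ of nodes of $A$ *closed* if $|U|$ is odd and no part node of $U$ is adjacent to a clique node outside $U$. Let $p_U$ be its number of part nodes. Let $N_U$ be the set of edges of $N$ with an end in $U$, and $L_U$ the set of edges of $L$ with both ends in $U$. For a solution with trace $T$, put

$$\varphi_U=\sum_{u\in U}|d_T(u)-1|+\big|\{e\in T: e\text{ has exactly one end in }U\}\big|,$$

where half-edges at $U$ are counted in the second term. We have $|d_T(u)-1|=d_T(u)-1$ at part nodes and $|d_T(u)-1|=1-d_T(u)$ at clique nodes. Adding up the contribution of each edge gives

$$\varphi_U=2\big(x(N_U)-x(L_U)-p_U\big)+|U|.$$

This number is odd and nonnegative. Hence

$$x(N_U)-x(L_U)\ge p_U-\tfrac12(|U|-1)\tag{5}$$

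is valid, with equality exactly when $\varphi_U=1$.

Now suppose that (2) defines a facet.

*Condition 1.* Apply (F2) and Lemma 4(i). A clique node has degree 0 in some pattern, so it is exposable. Likewise, every part node is the center of some pattern, so it has an exposable neighbor.

*Condition 2.* Take $e\in N$ and, by (F1), a pattern $M\cup Y$ containing it. If $e\in Y$, it has an exposable end. If $e\in M$, the same holds by the last assertion of Theorem 1, since every node is in $X$ or adjacent to $X$. Let $W$ be the node set of the component of $A(X)$ containing this end. The end is a part node, so it has an exposable neighbor. As $|W|$ is odd, $|W|\ge3$. By Condition 1, $W$ is closed.

We claim that $\varphi_W=1$ for every tight solution. Let $M\cup Y$ be its trace, with $M$ missing $u$.

- If $u\in W$, no edge of $M$ leaves $W$. The value $\varphi_W=1$ comes from $u$ when $Y=\emptyset$, from the center when it lies in $W$, and from the element of $Y$ otherwise.
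- If $u\notin W$, exactly one edge of $M$ leaves $W$. Moreover, $Y$ has no end in $W$, because $u\in X$ is not adjacent to $W$.

Thus $x(N_W)-x(L_W)$ is constant on the facet. Since $e\in N_W$, it is a nonzero multiple of $ax$. Hence $N_W=N$ and $L_W=L$.

*Condition 3.* Suppose that, for a clique node $t$, the set $W-t$ splits into nonempty sets $W_1,W_2$ with no edge between them. As $A(W)-t$ has a perfect matching, so have $A(W_1)$ and $A(W_2)$. The sets $U_j=W_j\cup\{t\}$ are therefore closed. Inequality (5) for $W$ is the sum of those for $U_1$ and $U_2$, so both of these hold with equality on the facet.

Their supports are disjoint, and both are nonempty. Indeed, either $W_j$ contains a part node and Lemma 4(iii) applies, or $W_j$ is matched by edges of $L$. So the left side of (5) for $U_1$ is not a multiple of $ax$, a contradiction.

*Condition 4.* Let $e$ be nonbasic. By (F1), it lies in a tight solution, with trace $T$ say. Then (α) and (γ) hold by Lemma 4(i), and no edge of $T-e$ is in conflict with $e$.

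Replace each nonbasic edge of $(T-e)\cap N_1$ by a clean edge with the same ends. These ends are not those of $e$, so no conflict with $e$ arises. If $T-e$ contains a nonbasic half-edge, then $T$ has no center and $e$ blocks no anchor. Replace this half-edge by a free edge of $N$ at the same node, which exists by Lemma 4(iii). The resulting pattern satisfies (α)–(γ). □

### 3.4. Proof of sufficiency

Assume Conditions 1–4. By Theorem 1, $A-W$ has a perfect matching $M^*$. By Condition 2, $M^*\subseteq Z\setminus L$. Every part node has an exposable neighbor: a neighbor in $W$ if it lies in $W$, and its partner in $M^*$, a clique node, otherwise. In particular, basic solutions exist.

Let $bx=\beta$ hold for all tight solutions. We show that $b=\rho a$ for some $\rho$.

*Free inner edges.* By Lemma 4(ii), any such edge $f$ can be deleted from a basic solution. Hence $b_f=0$.

*Edges of $Z\setminus L$.* Let $f\in K_i$ with $i\le p$. Take an exposable neighbor $u$ of $i$. A basic perfect matching of $A-u$ and a basic edge $ui$ form a pattern with center $i$. It extends to a basic solution containing $f$, from which $f$ can be deleted. So $b_f=0$.

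Next let $f\in K_t\setminus L$ with $t>p$, and let $M$ be a basic perfect matching of $A-t$. Both $M$ and $M+f$ are patterns, so again $b_f=0$. Consequently,

$$b(T)=\beta\quad\text{for every pattern }T\text{ of basic edges.}\tag{6}$$

*Basic edges of $N\cup L$.* Let $i\in W$ be a part node and $M$ a basic perfect matching of $A-i$. For every basic $y\in N$ at $i$, the set $M+y$ is a pattern. By (6), all these edges $y$ have the same coefficient $\lambda_i$ in $b$. At least one exists, by Lemma 4(iii). Put $\lambda_t=0$ for the clique nodes $t\in W$.

Let $A'$ be the graph of basic edges of $A(W)$. It has the same adjacencies as $A(W)$, so it is connected and factor-critical. Let $M$ be a perfect matching of $A'-u$. Apply (6) to $M\cup M^*$, adding a basic edge of $N$ at $u$ if $u$ is a part node. This gives $b(M)+\lambda_u=\beta$. For each edge $e=vv'$ of $A'$, define

$$w_e=\lambda_v+\lambda_{v'}-b_e .$$

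Then $w(M)=\sum_{v\in W}\lambda_v-\beta$, which depends on neither $M$ nor $u$.

At a part node $i$, every edge $e$ of $A'$ has $w_e=\lambda_i$. Indeed, $b_e=\lambda_i=\lambda_j$ if $e$ leads to a part node $j$, and $b_e=\lambda_t=0$ if it leads to a clique node $t$. At a clique node, all edges have equal weight by Condition 3 and Lemma 2. As $A'$ is connected, $w$ has a constant value $\rho$.

It follows that $\lambda_i=\rho$ for all part nodes of $W$. By Condition 2, $b_e=\rho$ for every basic $e\in N$. By Conditions 1 and 2, every edge of $L$ lies in $A'$, and there $b_e=-w_e=-\rho$. So $b$ and $\rho a$ agree on all basic edges, and a basic solution gives $\beta=\rho\alpha$.

*Nonbasic edges.* Let $e$ be nonbasic, and let $T$ satisfy (α)–(γ). From each anchor not blocked by $e$, choose an edge not in conflict with $e$. By Lemma 4(ii), these edges, $T$, the free inner edges and $e$ form a tight solution. Its only nonbasic edge is $e$, so $b_e=\rho a_e$. □

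### 3.5. Consequences

When all cliques are anchors, $A$ is the graph obtained by deleting $V_0$ and contracting the other parts.

**Corollary 6.** *Assume (H1)–(H4) and $p=q\ge3$. Inequality (2) defines a facet if and only if $A$ is factor-critical, no edge blocks two anchors, and every edge $e$ blocking an anchor $K_l$ satisfies one of the following:*

- *$e$ is inner;*
- *$e\in N_1$ and $l$ is an end of $e$;*
- *$e\in N_1$ has ends $i,j\neq l$, and $A-i-j$ has an edge set with degree 2 at $l$ and degree 1 at every other node.*

**Proof.** Each $\delta(V_i)$, $i\geq1$, contains two free edges of $N$, so $|N|\ge2$. There are no clique nodes. Hence Conditions 1 and 3 are void. Condition 2 forces the matching $M^*$ of Section 3.4 to be empty, so it says that $A$ is factor-critical. Assume this.

Basic edges block no anchor. For a nonbasic edge $e$, any pattern satisfying (α), with its other edges basic, satisfies (β), because those edges are free or clean. Every edge of $N$ lies in some pattern, so $e$ is admissible if it blocks no anchor.

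If $e$ blocks exactly one anchor $K_l$, the pattern must have center $l$. Such patterns are the edge sets of $A$ with degree 2 at $l$ and degree 1 elsewhere. They contain no half-edge, and every edge of $A$ at $l$ lies in one of them. This gives the three cases. □

Theorem 9 of Almudahka et al. (2023) follows. Its conditions (2), (3), (5), (6) and (7) give (H1)–(H4) with $p=q$ in our notation. Its conditions (1) and (4) give an odd Hamiltonian cycle in $A$, so $A$ is factor-critical. Its conditions (1) and (7) exclude blocking edges. Its condition (8) is not needed.

Corollary 6 also shows that an inner edge may block an anchor of a facet. So maximality of the cliques in the whole conflict graph, listed as necessary in Theorem 8(5) of that paper, is not necessary.

Theorem 5 yields many new facets. Take any factor-critical graph with at least three nodes. Choose as part nodes any nonempty set containing its cut nodes. Let $V_0$ be two nodes joined by three free edges, and let each other part be one node, joined to $V_0$ by four free edges, one of which is its anchor. Add the edges of the chosen graph as prescribed in Section 3.2, with conflicts only inside the cliques. Then (2) defines a facet.

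In particular, $p$ may be even and $A$ need not be Hamiltonian. A triangle with one part node gives (1). All inequalities of Almudahka et al. have coefficients of one sign, so they do not imply any of these facets with $L\ne\emptyset$.

### 3.6. Complete configurations

We now drop the anchors. For $I\subseteq\{1,\dots,p\}$, let $q(I)$ be the number of cliques $K_t$ contained in $\bigcup_{i\in I}\delta(V_i)$. Let $J$ be the set of indices $i\ge1$ with $Z\cap\delta(V_i)\ne\emptyset$.

**Theorem 7.** *Assume (H1), $L=\emptyset$ and $|N|\ge2$. Assume also that no edge of any $K_t$ is in conflict with an edge outside $K_t$, and that any two of $V_0,\dots,V_p$ are joined by a free edge of $N$. Inequality (2) defines a facet if and only if:*

1. *$q\ge3$;*
2. *$q(I)\le2|I|-1$ for every nonempty $I\subseteq\{1,\dots,p\}$;*
3. *$|J|=p$ or $|J|\ge k+2$.*

**Proof.** *Necessity.* By (3), a tight solution has at most one edge of $N_0$. If $q=1$, it must therefore meet $K_1$, contrary to (F2).

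By (F1), for each $i\geq1$ some tight solution contains an edge of $N_0\cap\delta(V_i)$. By (3), it meets every clique and has exactly two edges in each $\delta(V_j)$, $j\ge1$. Taking $i\in I$ gives Condition 2, and hence $|J|\ge k+1$.

Suppose $|J|=k+1<p$, and take $i\in J$. The $2k+2$ edges of the solution in $\delta(V_0)$ then use up the degrees of all parts in $J$. The remaining parts are cut off, a contradiction.

*Sufficiency.* Conditions 1 and 2 give $k\ge1$ and $p\ge2$. A *selection* is a choice of one edge from each clique, with at most two chosen edges in each $\delta(V_i)$, $i\geq1$. Call these parts *empty*, *single* or *double* according to the number of chosen edges. By Hall's theorem and Condition 2, for every $i$ there is a selection in which $V_i$ is not double.

Consider a family of parts with an even number of single parts, at least two if some part of the family is empty. We *close* it by pairing its single parts and joining each pair by a path of free edges, one path passing through all its empty parts. With the chosen edges, this gives cycles through $V_0$ covering the family. We always add the free inner edges.

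Let $bx=\beta$ hold for all tight solutions. Delete the edge of a clique $K_t$ from a selection. If no part is now single, there are $k$ double parts. By Condition 2, one of their $2k$ cliques meets another part, and moving its chosen edge there creates two single parts. Closing all parts gives a solution that satisfies (3) and misses $K_t$. Any edge of $K_t$, or any nonfree inner edge, can be added to it. Any free inner edge can be deleted. Hence $b$ vanishes outside $N$.

Now fix distinct $i,j\ge1$ and a selection in which $V_i$ is not double. The number of single parts is odd. We may assume that there are at least three single parts or no empty part. To see this, suppose $V_h$ is the only single part and some part is empty. There are $k$ double parts. If one of their cliques meets an empty part, move its chosen edge there. Otherwise, by Condition 2, one of their cliques $K_s$ meets $\delta(V_h)$. By Condition 3, some empty part has its index in $J$, and it must be met by the clique chosen at $V_h$. Move that clique's edge to the empty part, and the edge of $K_s$ to $V_h$. Either change produces three single parts and no new double part.

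If $V_i$ is single, set it aside. If it is empty, join it by a free edge to a single part other than $V_j$, and set both aside. Close the remaining parts, which include $V_j$. Adding any edge of $N$ from $V_i$ to $V_0$ or to $V_j$ now gives a solution satisfying (3). Thus $b$ is constant on $N\cap([V_0,V_i]\cup[V_i,V_j])$. As $i$ and $j$ are arbitrary, $b$ is constant on $N$. □

## 4. Facet recognition

The *recognition problem* takes $G$ and $C$, with $G\setminus D$ 3-edge-connected, and a configuration with $|N|\ge2$. It asks whether (2) defines a facet.

**Proposition 8.** *The recognition problem is solvable in polynomial time under the hypotheses of Theorem 5, and under those of Theorem 7.*

**Proof.** In Theorem 5, $X$ is found by $q$ perfect matching computations, after which Conditions 1–3 are immediate. To test an edge $e$ for admissibility, enumerate $u$ and $Y$. Each choice leaves one perfect matching problem in $A-u$, on the edges permitted by (β), with $e$ prescribed if $e\in N_1\setminus Y$.

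In Theorem 7, Condition 2 holds exactly when, for every $i$, some selection leaves $V_i$ not double. These are bipartite matching problems. □

**Theorem 9.** *For each of (H1)–(H4), the recognition problem is NP-complete on configurations that have $L=\emptyset$ and satisfy the other three hypotheses.*

**Proof.** A list of $|E|$ affinely independent tight solutions is a certificate, so the problem is in NP.

All four reductions start from a conflict-free instance $G'$, built from a factor-critical graph $A$ with $p\ge3$ nodes. Each node of $A$ is a part, and $V_0=\{v,v'\}$. The nodes $v$ and $v'$ are joined by three edges. Each node $i$ of $A$ is joined to $v$ by four edges, one of which, $f_i$, forms $K_i$. By Corollary 6, (2) defines a facet for $G'$.

We obtain $G$ by adding a *test edge* $e=vv'$ and some *extra edges*, possibly placed in the cliques. Every conflict will involve a new edge, and $G\setminus D$ will remain 3-edge-connected. Each extra edge will lie in a tight solution whose other edges belong to $G'$. These solutions and those of $G'$ give $|E|-1$ affinely independent tight solutions avoiding $e$. Hence **(2) defines a facet for $G$ if and only if some tight solution contains $e$.**

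Three reductions are from SAT. To *attach* a clause to an edge is to add one parallel extra edge for each of its literals. Extra edges of complementary literals are in conflict. We use repeatedly that, by (3), a tight solution misses at most one clique and has at most one edge of $N_0$.

*Omitting (H1).* Let $A$ be a triangle. Enlarge $G'$ by putting two new nodes in $V_0$ for each clause. Join each of them to $v$ by three edges and to node 1 by two edges. Corollary 6 still applies to $G'$. At each new node, attach its clause to an edge going to $v$, and put two of the three original edges to $v$ in conflict with $e$. An extra edge can be added to any tight solution of $G'$.

In a tight solution containing $e$, one of the two nodes of each clause meets no edge of $N_0$. That node must use a literal edge, so the formula is satisfiable. Conversely, given a satisfying assignment, connect each new node to $v$ by its free edge and a true literal edge. Add $e$ and a tight solution on the original nodes.

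*Omitting (H3).* Let $A$ be an odd cycle whose nodes are labeled by clauses, each clause at least twice. Attach the clause of $i$ to $f_i$. Let $K_i$ consist of $f_i$ and these literal edges, made pairwise conflicting. Put $e$ in conflict with every $f_i$. An extra edge can replace $f_i$ in a tight solution of $G'$.

A tight solution containing $e$ uses a literal edge in all cliques but at most one, so the formula is satisfiable. Conversely, take a tight solution of $G'$, replace each $f_i$ by a true literal edge, and add $e$.

*Omitting (H4).* Let $A$ be an odd cycle whose edges are labeled by clauses, each clause on at least three consecutive edges. Attach each label to its edge, and put $e$ in conflict with all original edges of $A$. An extra edge can replace its original edge in a tight solution of $G'$.

Consider a tight solution containing $e$, and three consecutive edges with the same label. One of their two interior nodes meets no edge of $N_0$, so it uses a literal edge of that clause. Hence the formula is satisfiable. Conversely, take a tight solution of $G'$, replace its edges of $A$ by true literal edges, and add $e$.

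*Omitting (H2).* We reduce from Hamiltonian path in a graph $\Gamma$. Form $A$ from $\Gamma$ by adding a node $s$ and, for each $u\in V(\Gamma)$, a node $u'$ and the edges $su,su',uu'$. The triangles $suu'$ show that $A$ is factor-critical. For each $u\in V(\Gamma)$, add an extra edge $g_u=vu'$ in conflict with $f_u$, and set $K_u=\{f_u,g_u\}$. Put $e$ in conflict with all $f_u$, $u\in V(\Gamma)$.

The edge $g_u$ lies in the following tight solution. Take $g_u$, every $f_i$ except $f_u$, the edge $su$, an edge of $N_0$ at $u$, the edges $ww'$ for $w\ne u$, and the three free edges $vv'$.

Let $S$ be a tight solution containing $e$, and put $U=V(\Gamma)\cup\{s\}$. As $f_u\notin S$, the terms of (3) for the part $u'$ and the cliques $K_{u'},K_u$ add up to $x(N\cap\delta(u'))$. So (3) reads

$$\sum_{u\in V(\Gamma)}x(N\cap\delta(u'))+x(N_0)+\sum_{w\in U}\big(x(\delta(w))-2\big)+(1-x_{f_s})=1 .$$

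Every edge of $S\cap\delta(U)$ other than $f_s$ is counted in the first two terms. Hence $S\cap\delta(U)$ consists of $f_s$ and exactly one other edge, and all nodes of $U$ have degree 2. Since $S$ is connected, it induces on $U$ a Hamiltonian path with end $s$. Deleting $s$ gives a Hamiltonian path of $\Gamma$.

Conversely, extend a Hamiltonian path of $\Gamma$ by $s$ and $f_s$ at one end, and by an edge of $N_0$ at the other. Add all edges $f_{u'}$ and $g_u$, and all four edges $vv'$. This is a tight solution containing $e$.

In each construction $L=\emptyset$, and the three remaining hypotheses hold. □

## 5. Concluding remarks

For anchored configurations satisfying (H1)–(H4), and for the complete configurations of Theorem 7, the gap between necessary and sufficient facet conditions is closed. Unless P = NP, no criterion testable in polynomial time exists once one of (H1)–(H4) is simply removed. Other tractable cases may still exist, as Theorem 7 illustrates.

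We have not studied the separation of the signed inequalities or their effect in a Branch-and-Cut algorithm. Both are natural next questions.
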